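\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\1}{\mathbf{1}}
\newcommand{\ai}{a_\infty}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\LARGE \bf Critical exponents of dynamic threshold models on lattice networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model of collective action is studied, in which the agents keep averaging their thresholds with those of their neighbors while they decide whether to be active. The network is a $d$-dimensional lattice with symmetric, translation-invariant weights of finite range and positive self-weights. The initial thresholds are independent and identically distributed, and a positive fraction of the agents are radical. On the infinite lattice, all agents end up active if and only if the mean threshold is at most an explicit level $\ell<1/2$, and all end up inactive if and only if it is at least $1-\ell$. The main result is that both transitions are continuous, with critical exponents determined by the persistence exponent of the heat equation, whatever the weights and the threshold distribution. In the plane this gives exact values. Up to logarithmic factors, the density of agents who never join is $\eps^{3/8}$ when the mean threshold exceeds $\ell$ by a small $\eps$. At the critical point, to the same accuracy, a fraction $t^{-3/16}$ is inactive at time $t$, and a torus of $n$ agents contains on average $n^{13/16}$ agents who never join.
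\end{abstract}

\section{Introduction}
\label{sec:introduction}

A basic question in the theory of collective action is when a radical minority wins over a large population, and what happens near the point at which it ceases to do so. Threshold models \cite{G78} are the standard setting for this question: an individual takes part in the action when enough of her neighbors do.

For thresholds that are fixed in time, large populations have been studied in depth. Contagion on infinite graphs is analyzed in \cite{M00}, and cascades on large random networks in \cite{RCF19}. On lattices, the irreversible version of the dynamics is bootstrap percolation \cite{vE87,AL88,S92,GrGr96}. Exact finite-size scaling laws for Granovetter's fully mixed model have recently been obtained in \cite{IF26}.

Individuals, however, also influence each other's willingness to act. In the model of \cite{H14,LHTM12}, the thresholds follow the DeGroot averaging rule \cite{DG74} while the action spreads. Garulli and Giannitrapani \cite{GG16} added a self-confidence parameter and two ways of measuring the activity of the neighbors, and found the limiting behavior produced by one radical agent on complete, star and ring graphs. They explored by simulation a positive fraction of randomly placed radicals, and they listed multiple radicals and unequal initial thresholds among the cases still to be analyzed. Conditions for coordination that are robust to time-varying thresholds are given in \cite{ACFV24}.

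This paper treats a positive fraction of randomly placed radicals, with i.i.d.\ initial thresholds, on lattices of any dimension $d$. The weights are symmetric, translation-invariant and of finite range, with positive self-weights. Let $m$ be the mean initial threshold, and let $\ell$ be half of the total weight that an agent gives to the actions of the others. On the infinite lattice, everybody ends up active if $m\le\ell$, everybody ends up inactive if $m\ge1-\ell$, and the two actions coexist otherwise (Theorem~\ref{th:phase}). Thus the phase depends on the threshold distribution only through its mean.

The main contribution is the behavior near the two transitions (Theorem~\ref{th:critical}). If $m=\ell+\eps$ with $\eps\ge0$, and the lattice is periodic with side $L\le\infty$, the expected fraction of inactive agents at time $t$ is
\begin{equation}
\label{eq:summary}
T^{-\kappa_d+o(1)},\qquad T=\min\{t,\ \eps^{-4/d},\ L^2\}\to\infty .
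\end{equation}
Here $\kappa_d$ is the \emph{persistence exponent} of the heat equation. It governs the probability that a solution started from white noise keeps its sign at a given point for a long time. It does not depend on the neighborhood, the self-confidence, the way activity is measured, or the threshold distribution. This continuous transition is an effect of the transient of the averaging process. If the thresholds start at their consensus value, the density of inactive agents stays bounded away from zero as $\eps\downarrow0$.

The exponent $\kappa_d$ was introduced in statistical physics \cite{MSBC96,DHZ96}, and was established rigorously for the continuous heat equation with Gaussian data in \cite{DM15}. The value $\kappa_2=3/16$ is due to \cite{PS18} and \cite{FTZ22}. These results are used here, not reproved. Two further steps lead to \eqref{eq:summary}. The first is a persistence estimate for averaging on a lattice with non-Gaussian data, accurate up to logarithmic factors. For random polynomials, the analogous universality of the exponent is proved in \cite{DPSZ02,GM24}; our argument uses Lindeberg's replacement method (see \cite{C06}) with relative errors. The second step shows that the action reaches an agent as soon as the thresholds around her stay below $\ell$ for a short while. It adapts the induction on dimension used in bootstrap percolation \cite{AL88,S92} to agents who may withdraw and to seeds that are dependent.

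Section~\ref{sec:formulation} defines the model. The thresholds are analyzed in Section~\ref{sec:thresholds} and the actions in Section~\ref{sec:actions}. The two theorems are proved in Section~\ref{sec:lattice} and specialized to one and two dimensions in Section~\ref{sec:examples}. Section~\ref{sec:conclusions} collects some open questions.

\section{Problem formulation}
\label{sec:formulation}

The set of agents $\mathcal V$ is either the torus $(\ZZ/L\ZZ)^d$, with $n=L^d$ agents, or the infinite lattice $\ZZ^d$, in which case we set $L=\infty$. Fix vectors $v_1,\dots,v_D$ that generate the group $\ZZ^d$, with $0,\pm v_1,\dots,\pm v_D$ distinct in $\mathcal V$. The neighbors of agent $x$ are $x$ herself and the agents $x\pm v_i$. Define the averaging operators
\begin{equation}
\label{eq:FG}
(F\theta)_x=f_0\theta_x+\sum_{i=1}^D f_i(\theta_{x+v_i}+\theta_{x-v_i}),\qquad
(Ga)_x=g_0a_x+\sum_{i=1}^D g_i(a_{x+v_i}+a_{x-v_i}),
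\end{equation}
where all weights are positive and $f_0+2\sum_{i\ge1}f_i=g_0+2\sum_{i\ge1}g_i=1$. Agent $x$ has a threshold $\theta_x(t)\in[0,1]$ and an action $a_x(t)\in\{0,1\}$, and is \emph{active} if $a_x(t)=1$. As in \cite{GG16}, these evolve by
\begin{equation}
\label{eq:model}
\theta(t+1)=F\theta(t),\qquad
a_x(t+1)=\begin{cases}1&\text{if }(Ga(t))_x\ge\theta_x(t+1),\\0&\text{otherwise.}\end{cases}
\end{equation}

The weights of \cite{GG16} are $f_0=\beta/(\beta+2D)$ and $f_i=1/(\beta+2D)$, where $\beta>0$ is the self-confidence. Their \emph{weighted activity level} (WAL) setting is $G=F$, and their \emph{uniform activity level} (UAL) setting is $g_0=g_i=1/(2D+1)$. Both are covered by \eqref{eq:FG}.

Let $(Y_x)_{x\in\mathcal V}$ be independent copies of a random variable $Y\in[0,1]$ with $\xi=\PP(Y=0)\in(0,1)$, and let $0<\tau\le1$ be the reluctance of the population. The initial condition is
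\begin{equation}
\label{eq:init}
\theta_x(0)=\tau Y_x,\qquad a_x(0)=1\ \text{ if and only if }\ Y_x=0 .
\end{equation}
Hence each agent is \emph{radical} with probability $\xi$. If $Y\in\{0,1\}$, all other agents have threshold $\tau$, as in \cite{GG16}. The relevant parameters turn out to be
\[
m=\tau\,\EE Y,\qquad \ell=\frac{1-g_0}{2}=\sum_{i=1}^D g_i .
\]

The problem is to determine when the componentwise limit $\ai=\lim_{t\to\infty}a(t)$ equals the all-ones vector $\1$ or the zero vector, and to estimate
\[
\rho^-(t)=\PP\big(a_0(s)=0\text{ for all }s\le t\big),\qquad
\rho^+(t)=\PP\big(a_0(s)=0\text{ for some }s\ge t\big).
\]
The expected fraction of inactive agents at time $t$ lies between these two numbers. Both are nonincreasing in $t$. Their limits $\rho^-(\infty)$ and $\rho^+(\infty)$ are the probabilities that an agent is never active and that she is inactive infinitely often. On $\ZZ^d$, all these probabilities are also almost sure spatial densities, by the ergodic theorem. Finally, $t^*$ is the first time from which agent $0$ stays active, so that $\rho^+(t)=\PP(t^*>t)$.

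Positive constants $c,C$ may change from line to line. They may depend on $d$, the vectors $v_i$, the weights, the law of $Y$, and parameters declared fixed in a statement, but not on $\tau$, $L$ or time. We often use Harris' inequality: events that are all increasing, or all decreasing, in a family of independent variables are positively correlated. A central role is played by the finite set
\begin{equation}
\label{eq:Z}
Z=\{w_1v_1+\dots+w_Dv_D:\ w\in\{0,1\}^D\}.
\end{equation}

\section{Threshold evolution}
\label{sec:thresholds}

Let $\zeta_y=(Y_y-\EE Y)/\sqrt{\Var Y}$ and $\gamma=\tau\sqrt{\Var Y}\in(0,1]$. With $q_s(y)=(F^s)_{0y}$, one has
\begin{equation}
\label{eq:X}
\theta_x(s)=m+\gamma X_x(s),\qquad X_x(s)=\sum_{y\in\mathcal V}q_s(y-x)\,\zeta_y .
\end{equation}
Each $X_x(s)$ is increasing in $\zeta$. Set $\sigma_s=\min\{s,L^2\}^{-d/4}$. Let $\bar X$ be the average of the $\zeta_y$ if $L<\infty$, and $\bar X=0$ otherwise.

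\begin{lemma}
\label{lem:kernel}
There is $c_*>0$, depending only on the $v_i$ and the $f_i$, such that for all $s\ge1$
\begin{gather}
c\sigma_s\le\|q_s\|_2\le C\sigma_s,\qquad \|q_s\|_\infty\le C\sigma_s^2,\label{eq:norms}\\
q_s(0)=c_*s^{-d/2}\big(1+O(1/s)\big)+O\big(e^{-cL^2/s}\big).\label{eq:llt}
\end{gather}
Moreover, for all $z\in\ZZ^d$ and $h,u>0$,
\begin{align}
\PP\Big(\max_{s\le s'\le(1+h)s}|X_z(s')-X_0(s)|\ge u\,s^{-d/4}\big(h+|z|s^{-1/2}\big)\Big)&\le2e^{-cu^2},\label{eq:osc}\\
\PP\Big(\sup_{s'\ge s}|X_z(s')-\bar X|\ge u\,s^{-d/4}\Big)&\le2e^{-cu^2},\label{eq:tail}\\
\PP\Big(\sup_{s'\ge s}|X_z(s')|\ge u\Big)&\le2e^{-cu^2s^{d/2}}\quad\text{if }s\le L^2.\label{eq:tail2}
\end{align}
\end{lemma}

\begin{proof}
The Fourier symbol of $F$ is $\lambda(\omega)=f_0+2\sum_{i\ge1}f_i\cos(v_i\cdot\omega)$. Since $f_0>0$ and the $v_i$ generate $\ZZ^d$, one has $|\lambda(\omega)|\le e^{-c|\omega|^2}$ and $1-\lambda(\omega)\le C|\omega|^2$ on $(-\pi,\pi]^d$. Let $\langle\cdot\rangle$ be the average over this cube or, if $L<\infty$, over its points in $(2\pi/L)\ZZ^d$. Then
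\[
\langle e^{-cs|\omega|^2}\rangle\le C\sigma_s^2,\qquad
\langle|\omega|^ke^{-cs|\omega|^2}\rangle\le Cs^{-(d+k)/2},\quad k=2,4 .
\]
The second bound holds also for $s>L^2$, because $\omega=0$ does not contribute. Fourier inversion and Plancherel's identity give the upper bounds in \eqref{eq:norms}, as well as
\begin{equation}
\label{eq:diff}
\|q_{s+1}-q_s\|_2\le Cs^{-1-d/4},\qquad \|q_s(\cdot-z)-q_s\|_2\le C|z|s^{-1/2-d/4}.
\end{equation}

For $L=\infty$, \eqref{eq:llt} is the local limit theorem \cite[Ch.~2]{LL10}. On the torus, $q_s(0)$ is larger by at most the probability that the walk on $\ZZ^d$ is at distance at least $L$ after $s$ steps. This is $O(e^{-cL^2/s})$ by Hoeffding's inequality. The quantity $\|q_s\|_2^2=q_{2s}(0)$ is at least its value on $\ZZ^d$ and at least $L^{-d}$, which gives the lower bound in \eqref{eq:norms}.

The $\zeta_y$ are bounded and centered, so $\sum_yb_y\zeta_y$ has sub-Gaussian norm at most $C\|b\|_2$ \cite[Ch.~2]{V18}. Bound the maxima in \eqref{eq:osc} and \eqref{eq:tail} by sums of absolute increments, noting that $X_z(s)\to\bar X$ in mean square. The triangle inequality for the sub-Gaussian norm and \eqref{eq:diff} give both estimates. Finally, $\bar X$ has sub-Gaussian norm at most $CL^{-d/2}$, whence \eqref{eq:tail2}.
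\end{proof}

A rough lower bound on the probability that the thresholds stay above their mean follows.

\begin{lemma}
\label{lem:rough}
Fix $K\ge1$. There is a constant $s_*$ such that, if $L^2\ge s_*$ and $s_*\le S\le S'$,
\[
\PP\big(X_z(s)>K\sigma_s\ \text{ for all }z\in Z,\ S\le s\le S'\big)\ge c\,(S/S')^C .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:norms} and the Berry--Esseen theorem, $\PP(X_0(s)>(K+1)\sigma_s)\ge2c_1$ for some $c_1>0$, once $s$ and $L$ are large. By \eqref{eq:osc}, one can choose $h$ small and $s_*$ large so that, for $s\ge s_*$, with probability at least $1-c_1$ one has $|X_z(s')-X_0(s)|\le\sigma_s$ for all $z\in Z$ and $s'\in[s,(1+h)s]$. Since $\sigma_s$ is nonincreasing, the required inequalities hold on this time interval with probability at least $c_1$. Cover the integers in $[S,S']$ by at most $1+\log(S'/S)/\log(1+h)$ such intervals and apply Harris' inequality.
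\end{proof}

The sharp estimate involves the centered stationary Gaussian process $U$, with smooth paths and covariance
\[
\EE\,U(r)U(r')=\sech^{d/2}\Big(\frac{r-r'}2\Big).
\]
Put $\Psi(R,b)=\PP(U>b\text{ on }[0,R])$ and $\Psi(R)=\Psi(R,0)$. The following facts are known.
\begin{itemize}
\item[a)] Slepian's inequality gives $\Psi(R+R')\ge\Psi(R)\Psi(R')$. In particular, $\Psi(R)\ge e^{-CR}$ for $R\ge1$.
\item[b)] The limit $\kappa_d=-\lim_{R\to\infty}R^{-1}\log\Psi(R)$ exists in $(0,\infty)$, and lies between $(d/2)\kappa_2$ and $\sqrt{d/2}\,\kappa_2$ \cite[Lemma~1.1 and Remark~1.2]{DM15}.
\item[c)] A power series with independent standard real Gaussian coefficients has no zero in $[-1+2\eta,1-2\eta]$ with probability asymptotic to a positive constant times $\eta^{3/8}$, as $\eta\downarrow0$ \cite[Secs.~1 and 3.1]{FTZ22}.
\end{itemize}
Evaluated at $\tanh(r/2)$ and normalized to variance one, the series in c) is the process $U$ for $d=2$. Taking $\eta=1/(1+e^{R/2})$ gives
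\begin{equation}
\label{eq:316}
c\,e^{-3R/16}\le\Psi(R)\le C\,e^{-3R/16}\qquad(d=2).
\end{equation}

The probabilities of interest are too small for an additive error term in the central limit theorem. We therefore compare $X$ with $U$ up to a multiplicative constant.

\begin{lemma}
\label{lem:compare}
Let $V=\sum_y\zeta_yb_y$ be a finite sum with $b_y\in\RR^J$, whose coordinates have variance one, and let $W$ be a centered Gaussian vector in $\RR^J$. Assume that the entries of all $b_y$, and of the difference of the covariance matrices of $V$ and $W$, are at most $\eta$ in absolute value. Let $\varphi:\RR^J\to\RR$ be smooth and bounded, with partial derivatives of order $k=1,2,3$ bounded by $H^k$, where $H\ge1$ and $(JH)^3\eta\le1$. Then
\[
c\,\EE e^{\varphi(W)}\le\EE e^{\varphi(V)}\le C\,\EE e^{\varphi(W)},
\]
with constants depending only on the law of $\zeta_0$.
\end{lemma}

\begin{proof}
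Let $\Phi=e^\varphi$. Its partial derivatives of order $k\le3$ are bounded by $5H^k\Phi$, and $\Phi(x+b)/\Phi(x)$ lies between $e^{-H|b|_1}$ and $e^{H|b|_1}$. Put $\mu_y=H|b_y|_1\le JH\eta\le1$, and let $\zeta'$ be standard Gaussian. The first two moments of $\zeta_y$ and $\zeta'$ agree, so Taylor's formula gives
\[
\big|\EE\Phi(x+\zeta_yb_y)-\EE\Phi(x+\zeta'b_y)\big|
\le\mu_y^3\,\Phi(x)\,\EE\big[|\zeta_y|^3e^{|\zeta_y|}+|\zeta'|^3e^{|\zeta'|}\big].
\]
Both expectations on the left are at least $\Phi(x)/e$, by Jensen's inequality. Hence their ratio lies between $e^{-C\mu_y^3}$ and $e^{C\mu_y^3}$, uniformly in $x$. Replace the $\zeta_y$ by independent standard Gaussians one at a time, and call the result $V'$. Since
\[
\sum_y\mu_y^3\le JH\eta\cdot JH^2\sum_y|b_y|_2^2=(JH)^3\eta\le1,
\]
the ratio $\EE\Phi(V)/\EE\Phi(V')$ lies between two positive constants.

Now take $W$ independent of $V'$ and set $I(u)=\EE\Phi(\sqrt u\,V'+\sqrt{1-u}\,W)$. By Gaussian integration by parts, $|I'(u)|\le\frac52J^2H^2\eta\,I(u)\le3I(u)$ on $(0,1)$. Thus $e^{-3}\le I(1)/I(0)\le e^3$.
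\end{proof}

\begin{lemma}
\label{lem:persist}
Fix $K,B\ge1$. For all sufficiently large finite $T\le L^2$, with $\Lambda=\log T$, the following statements hold.
\begin{itemize}
\item[i)] With probability at least $\Lambda^{-C}\Psi(\Lambda)$, one has $X_z(s)>KT^{-d/4}$ for all $z\in Z$ and $0\le s\le T$.
\item[ii)] With probability at least $1-\Lambda^C\Psi(\Lambda)$, there is an integer $s\in[\Lambda^B,T-\Lambda^B]$ such that $X_z(s')<-KT^{-d/4}$ for all $|z|\le\Lambda^B$ and $s\le s'\le s+\Lambda^B$.
\end{itemize}
\end{lemma}

\begin{proof}
Set $A=2B+90$, $\delta=\Lambda^{-1}$, $h=\Lambda^{-3}$, $N=\lfloor(\Lambda-2A\log\Lambda)/h\rfloor$ and $R=Nh$. For $0\le j\le N$ define
\[
s_j=\lceil\Lambda^Ae^{jh}\rceil,\qquad V_j=\frac{X_0(s_j)}{\|q_{s_j}\|_2},\qquad W_j=U(jh).
\]
Then $s_N$ is within a factor two of $T\Lambda^{-A}$, and fact a) gives
\begin{equation}
\label{eq:RL}
e^{-C\Lambda}\le\Psi(\Lambda)\le\Psi(R)\le\Lambda^C\Psi(\Lambda).
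\end{equation}
In particular, terms of order $e^{-\Lambda^2}$ are negligible with respect to $\Psi(R)$.

\emph{Step 1: change of level.} The Gaussian variable $S=\int_0^\Lambda U(r)\,dr$ satisfies $\Var S\le C\Lambda$, and $\EE[U(r)S]\ge c$ for $r\in[0,\Lambda]$. Changing the measure by the density $\exp(uS-\frac12u^2\Var S)$ adds $u\,\EE[U(r)S]$ to $U(r)$. With $u=C\delta$, this shift is at least $4\delta$. H\"older's inequality with exponents $1+\delta$ and $1+1/\delta$ gives, for every $b$,
\[
\Psi(R,b-4\delta)\le\Psi(R,b)^{1/(1+\delta)}\exp\Big(\frac{u^2\Var S}{2\delta}\Big)\le C\,\Psi(R,b)^{1/(1+\delta)} .
\]
By \eqref{eq:RL}, $\Psi(R)^{-\delta}\le C$. The choices $b=4\delta$ and $b=0$ therefore yield
\begin{equation}
\label{eq:level}
c\,\Psi(R)\le\Psi(R,4\delta)\le\Psi(R,-4\delta)\le C\,\Psi(R).
\end{equation}

\emph{Step 2: comparison at the times $s_j$.} Since $L^2/s_N\ge\Lambda^A/2$, equation \eqref{eq:llt} gives
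\[
\EE V_iV_j=\frac{q_{s_i+s_j}(0)}{\sqrt{q_{2s_i}(0)q_{2s_j}(0)}}
=\Big(\frac{2\sqrt{s_is_j}}{s_i+s_j}\Big)^{d/2}+O(\Lambda^{-A})=\EE W_iW_j+O(\Lambda^{-A}).
\]
By \eqref{eq:norms}, the coefficient of each $\zeta_y$ in $V_j$ is at most $C\Lambda^{-A/4}$. Fix a smooth $\chi:\RR\to[0,1]$, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For a level $b$, let $\varphi(x)=-\Lambda^2\sum_j\chi((x_j-b)/\delta)$. Then
\[
1_{\{\min_jx_j\ge b\}}\le e^{\varphi(x)}\le1_{\{\min_jx_j\ge b-\delta\}}+e^{-\Lambda^2}.
\]
Lemma~\ref{lem:compare} applies with $J=N+1\le\Lambda^4$, $H=C\Lambda^3$ and $\eta=C\Lambda^{-A/4}$, because $A/4>21$. The choices $b=3\delta$ and $b=-2\delta$ give
\begin{align*}
\PP(\min V_j\ge2\delta)&\ge c\,\PP(\min W_j\ge3\delta)-e^{-\Lambda^2},\\
\PP(\min V_j\ge-2\delta)&\le C\,\PP(\min W_j\ge-3\delta)+Ce^{-\Lambda^2}.
\end{align*}
The integral of $|U'|$ over an interval of length $h$ has sub-Gaussian norm at most $Ch$. So, outside an event of probability $2Ne^{-c\Lambda^4}$, the process $U$ varies by less than $\delta$ on each interval $[jh,(j+1)h]\subseteq[0,R]$. Together with \eqref{eq:RL} and \eqref{eq:level}, this proves
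\begin{equation}
\label{eq:grid}
\PP(\min V_j\ge2\delta)\ge c\,\Psi(\Lambda),\qquad \PP(\min V_j\ge-2\delta)\le\Lambda^C\Psi(\Lambda).
\end{equation}

\emph{Step 3: other times and other agents.} For $|z|\le\Lambda^B$ one has $2h+|z|s_j^{-1/2}\le3\Lambda^{-3}$. By \eqref{eq:osc} and a union bound, outside an event of probability $e^{-\Lambda^2}$,
\[
|X_z(s')-X_0(s_j)|\le\delta\|q_{s_j}\|_2\qquad\text{for all }j\le N,\ |z|\le\Lambda^B,\ s'\in[s_j,(1+2h)s_j].
\]
These time intervals cover $[s_0,s_N]$, and each has length at least $\Lambda^B$. Furthermore,
\[
\delta\|q_{s_j}\|_2\ge c\,\Lambda^{Ad/4-1}T^{-d/4}>KT^{-d/4}.
\]
Item ii) now follows from the second bound in \eqref{eq:grid}, by taking $s=s_j$ with $V_j<-2\delta$.

The first bound in \eqref{eq:grid} shows that the inequalities of item i) hold on $[s_0,s_N]$ with probability at least $c\Psi(\Lambda)$. By Lemma~\ref{lem:rough}, they hold on each of $[s_*,s_0]$ and $[s_N,T]$ with probability at least $\Lambda^{-C}$. On $[0,s_*]$ they involve a bounded number of the $\zeta_y$. They hold, for large $T$, if all of these exceed a small fixed positive number, which has probability at least $c$. The four events are increasing in $\zeta$, so Harris' inequality gives item i).
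\end{proof}

\section{Action evolution}
\label{sec:actions}

Agent $x$ is said to be \emph{flanked} by a set if, for every $i$, at least one of $x+v_i$ and $x-v_i$ belongs to it. The only properties of the decision rule that will be used are the following.

\begin{lemma}
\label{lem:rules}
Suppose that $x$ is flanked by the agents that are active at time $t$. Then $a_x(t+1)=1$ in each of the following cases:
\begin{itemize}
\item[i)] $\theta_x(t+1)<\ell$;
\item[ii)] $a_x(t)=1$ and $\theta_x(t+1)<1-\ell$.
\end{itemize}
Suppose that $x$ is flanked by the agents that are inactive at time $t$. Then $a_x(t+1)=0$ in each of the following cases:
\begin{itemize}
\item[iii)] $\theta_x(t+1)>1-\ell$;
\item[iv)] $a_x(t)=0$ and $\theta_x(t+1)>\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
In $(Ga(t))_x$, the flanking agents have total weight at least $\ell$. Together with $x$, they have weight at least $\ell+g_0=1-\ell$.
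\end{proof}

\begin{remark}
\label{rem:symmetry}
The proofs below use the representation \eqref{eq:X}, Lemma~\ref{lem:rules}, and the fact that $a_x(0)$ is a nonincreasing function of $\zeta_x$ taking both values with positive probability. All three are preserved by the substitution
\[
(a,\theta,m,\zeta)\mapsto(1-a,\ 1-\theta,\ 1-m,\ -\zeta).
\]
Hence every statement has a counterpart in which activity and inactivity are exchanged and $m$ is replaced by $1-m$.
\end{remark}

Changing one coordinate of $w$ in \eqref{eq:Z} shows that every element of $Z$ is flanked by $Z$. Call $x$ an \emph{anchor} if
\begin{equation}
\label{eq:anchor}
a_y(0)=1\quad\text{and}\quad\theta_y(s)<1-\ell\qquad\text{for all }y\in x+Z,\ s\ge0 .
\end{equation}
By Lemma~\ref{lem:rules}~ii), all agents of $x+Z$, including $x$, are then active at all times. Being an anchor is a decreasing event in $\zeta$.

To treat all neighborhoods at once, the growth of the active set is described in $\ZZ^D$. Let $\psi(w)=\sum_iw_iv_i\in\mathcal V$, and call $w\in\ZZ^D$ \emph{marked} if $\psi(w)$ is an anchor. A \emph{$j$-box} is a product of $D$ integer intervals, together with a set $I$ of $j$ directions outside which the intervals are single points. It is a \emph{$j$-cube of side $r$} if each interval with direction in $I$ has $r$ points.

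Start from the marked points of a $j$-box. Repeatedly add every point $w$ of the box such that, for each $i\in I$, one of $w\pm e_i$ is already present, where $e_i$ is the $i$th unit vector. The box is \emph{spanned} if this process fills it. In particular, a $0$-box is always spanned. Let $Q_r$ be the $D$-cube $\{0,\dots,r-1\}^D$, so that $Z=\psi(Q_2)$.

\begin{lemma}
\label{lem:growth}
Let $r\ge2$ and $s\ge0$. Assume that $Q_r$ is spanned, that $\theta_y(s')<\ell$ for all $y\in\psi(Q_r)$ and $s\le s'\le s+r^D$, and that $\theta_z(s')<1-\ell$ for all $z\in Z$ and $s'\ge s$. Then $t^*\le s+r^D$.
\end{lemma}

\begin{proof}
Let $S_k\subseteq Q_r$ be the set obtained after $k$ rounds of the spanning process, so that $S_{r^D}=Q_r$. We show by induction that the agents of $\psi(S_k)$ are active at time $s+k$, for $k\le r^D$. Those of $\psi(S_0)$ are always active. If $w\in S_{k+1}\setminus S_0$, then $\psi(w)$ is flanked by $\psi(S_k)$, and Lemma~\ref{lem:rules}~i) applies. Hence all of $Z$ is active at time $s+r^D$, and it remains so by Lemma~\ref{lem:rules}~ii).
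\end{proof}

Anchors depend on the whole initial condition, so the marks are not independent. The next result shows that large cubes are nevertheless spanned.

\begin{lemma}
\label{lem:span}
Fix $\nu>0$, and assume that $m\le1-\ell-\nu$ and that $L$ is sufficiently large. Then an agent is an anchor with probability at least $c$. Moreover, with $\alpha=2^{-D-1}$ and a constant $c_0>0$,
\[
\PP(Q_r\text{ is not spanned})\le Ce^{-cr^\alpha},\qquad 1\le r\le c_0L .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:tail2} and $\gamma\le1$, for $1\le k\le L^2$ one has
\begin{equation}
\label{eq:late}
\PP\big(\theta_z(s)\ge1-\ell\ \text{ for some }z\in Z,\ s\ge k\big)\le Ce^{-ck^{d/2}}.
\end{equation}
Choose a constant $k$ for which the right-hand side is at most $1/2$. With probability at least $c$, one has $a_y(0)=1$ and $\zeta_y\le0$ for all $y$ within $k$ steps of $Z$ in the network. In that case the thresholds on $Z$ are at most $m$ up to time $k$. The first claim follows from Harris' inequality.

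The law of the marks is translation invariant. Let $u_j(r)$ be the largest probability that a $j$-cube of side $r$ is not spanned. We prove by induction on $j$ that
\begin{equation}
\label{eq:induction}
u_j(r)\le C\exp\big(-cr^{2^{-j-1}}\big),\qquad r\le c_0L,
\end{equation}
starting from $u_0=0$. Two deterministic facts are used. First, a box that is a union of spanned boxes with the same directions is spanned. Second, a spanned $j$-box remains spanned when one adjoins a full adjacent layer in a direction $i\in I$, provided that the layer is spanned as a $(j-1)$-box. Indeed, each point of the layer has a neighbor in direction $i$ inside the filled box.

\emph{A $j$-cube is spanned with probability at least $c$.} A cube of side $k$ is enlarged to side $k+1$ by $j$ layers, each a union of at most $2^{j-1}$ $(j-1)$-cubes of side $k$. By the induction hypothesis, there is a constant $k_0$ such that
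\[
\sum_{k_0\le k\le c_0L}j2^{j-1}u_{j-1}(k)\le\tfrac12 .
\]
A cube of side at most $k_0$ is entirely marked with probability at least $c$, by the first claim and Harris' inequality. All these events are decreasing in $\zeta$. A further application of Harris' inequality gives $u_j(r)\le1-c$ for all $r\le c_0L$.

\emph{Amplification.} Consider a $j$-cube $Q$ of large side $r$, and let $k=\lfloor\sqrt r\rfloor$. Define \emph{provisional} marks by imposing \eqref{eq:anchor} only for $s\le k$. Every mark is a provisional mark. By \eqref{eq:late}, the two kinds of marks agree on $Q$ outside an event of probability $Cr^je^{-ck^{d/2}}$.

The provisional mark of $w$ depends only on the $\zeta_y$ within distance $Ck$ of $\psi(w)$. Fix $i\in I$, and place in $Q$ at least $ck$ subcubes of side $k$, obtained from one another by translations that are multiples of $Mke_i$. Here $M$ is a large integer constant. Since $v_i\ne0$, the provisional marks in different subcubes depend on disjoint sets of agents. This holds also on the torus if $c_0$ is small, because all these sets lie in a ball of radius $Cr$.

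Thus the subcubes are spanned by their provisional marks independently, each with probability at least $c$. If one subcube is spanned, and all $(j-1)$-cubes of side $k$ in $Q$ are spanned, then $Q$ is filled layer by layer. Therefore
\[
u_j(r)\le(1-c)^{ck}+Cr^je^{-ck^{d/2}}+jr^ju_{j-1}(k),
\]
which proves \eqref{eq:induction}.
\end{proof}

\section{Asymptotic behaviors on lattices}
\label{sec:lattice}

We can now state the main result, with the convention $0^{-4/d}=\infty$.

\begin{theorem}
\label{th:critical}
Consider system \eqref{eq:FG}--\eqref{eq:model} with initial condition \eqref{eq:init}. There are constants $C$ and $T_0$, independent of $\tau$, $L$ and $t$, with the following property. Let $\eps=m-\ell$, let $t$ be a positive integer or $\infty$, and set
\[
T=\min\{t,\ |\eps|^{-4/d},\ L^2\}.
\]
Assume that $T_0\le T<\infty$ and, if $\eps<0$, that $T=t$. Then
\begin{equation}
\label{eq:main}
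(\log T)^{-C}\,\Psi(\log T)\ \le\ \rho^-(t)\ \le\ \rho^+(t)\ \le\ (\log T)^{C}\,\Psi(\log T).
\end{equation}
In particular, $\rho^\pm(t)=T^{-\kappa_d+o(1)}$ as $T\to\infty$. The same holds with $\eps=1-\ell-m$, if $a_0(s)=0$ is replaced by $a_0(s)=1$ in the definition of $\rho^\pm$.
\end{theorem}

\begin{proof}
Let $\Lambda=\log T$. Since $|\eps|\le T^{-d/4}$ is small, in both cases $\tau\ge m\ge\ell/2$. Hence $\gamma K\ge1$ for a constant $K\ge1$. By Remark~\ref{rem:symmetry}, it suffices to treat $\eps=m-\ell$. From $\theta_z(s)=\ell+\eps+\gamma X_z(s)$ one gets
\begin{equation}
\label{eq:signs}
X_z(s)<-KT^{-d/4}\ \Rightarrow\ \theta_z(s)<\ell,\qquad
X_z(s)>KT^{-d/4}\ \Rightarrow\ \theta_z(s)>\ell .
\end{equation}
Moreover, $m\le1/2$ if $T_0$ is large, so Lemma~\ref{lem:span} applies with $\nu=g_0/2$.

\emph{Upper bound.} Let $r=\lceil\Lambda^{3/\alpha}\rceil$, which is less than $c_0L$ because $L\ge\sqrt T$. Fix $B\ge6$ so large that $r^D\le\Lambda^B$ and $\psi(Q_r)\subseteq\{|z|\le\Lambda^B\}$. By Lemma~\ref{lem:span} and \eqref{eq:late}, outside an event of probability $Ce^{-c\Lambda^3}$ the cube $Q_r$ is spanned and the thresholds on $Z$ are below $1-\ell$ from time $\Lambda^B$ on. If the event of Lemma~\ref{lem:persist}~ii) also occurs, then \eqref{eq:signs} and Lemma~\ref{lem:growth} give $t^*\le T\le t$. Hence
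\[
\rho^+(t)\le\Lambda^C\Psi(\Lambda)+Ce^{-c\Lambda^3},
\]
and the last term is negligible by fact a).

\emph{Lower bound.} Suppose that the agents of $Z$ are initially inactive and that their thresholds exceed $\ell$ up to time $t$. By Lemma~\ref{lem:rules}~iv), they stay inactive up to time $t$. The condition on the initial actions is increasing in $\zeta$ and has probability at least $c$. The condition on the thresholds, over any range of times, is also increasing. By Lemma~\ref{lem:persist}~i) and \eqref{eq:signs}, it holds on $[0,T]$ with probability at least $\Lambda^{-C}\Psi(\Lambda)$. If $t=T$, Harris' inequality completes the proof.

If $t>T$, then $\eps\ge0$ and $\eps+L^{-d/2}\ge T^{-d/4}$. The event $\bar X\ge L^{-d/2}$ is certain if $L=\infty$, and otherwise has probability at least some $c_1>0$ by the central limit theorem. By \eqref{eq:tail}, there is a constant $M$ such that, with probability at least $1-c_1/2$,
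\[
|X_z(s)-\bar X|<T^{-d/4}\qquad\text{for all }z\in Z,\ s\ge MT .
\]
Both events occur with probability at least $c_1/2$. In that case, since $\gamma\le1$,
\[
\theta_z(s)-\ell\ge\gamma\big(\eps+X_z(s)\big)>\gamma\big(\eps+L^{-d/2}-T^{-d/4}\big)\ge0,\qquad z\in Z,\ s\ge MT .
\]
On the remaining range $[T,MT]$, the thresholds on $Z$ exceed $\ell$ with probability at least $c$, by Lemma~\ref{lem:rough}. Apply Harris' inequality to the initial actions and to the events that the thresholds on $Z$ exceed $\ell$ on $[0,T]$, on $[T,MT]$ and on $[MT,\infty)$. This gives the lower bound in \eqref{eq:main}.
\end{proof}

Theorem~\ref{th:critical} also settles the two boundary cases of the phase diagram.

\begin{theorem}
\label{th:phase}
On $\ZZ^d$, system \eqref{eq:FG}--\eqref{eq:model} with initial condition \eqref{eq:init} behaves almost surely as follows.
\begin{itemize}
\item[i)] If $m\le\ell$, then $\ai=\1$.
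\item[ii)] If $m\ge1-\ell$, then $\ai=0$.
\item[iii)] If $\ell<m<1-\ell$, a positive density of agents is active at all times, and a positive density is inactive at all times.
\end{itemize}
On the torus, as $L\to\infty$ with the other parameters fixed, $\PP(\ai=\1)$ tends to $1$ if $m<\ell$ and to $0$ if $m>\ell$. Likewise, $\PP(\ai=0)$ tends to $1$ if $m>1-\ell$ and to $0$ if $m<1-\ell$.
\end{theorem}

\begin{proof}
Let $\eps=m-\ell<0$. By \eqref{eq:tail2}, the thresholds on $\psi(Q_r)$ are below $\ell$ from time $s\le L^2$ on, outside an event of probability $2r^D\exp(-c\eps^2s^{d/2})$. Lemmas~\ref{lem:growth} and~\ref{lem:span} then give
\begin{equation}
\label{eq:sub}
\rho^+(s+r^D)\le Ce^{-cr^\alpha}+2r^De^{-c\eps^2s^{d/2}},\qquad 2\le r\le c_0L,\quad 1\le s\le L^2 .
\end{equation}
On $\ZZ^d$, letting $s=r\to\infty$ gives $\rho^+(\infty)=0$. For $\eps=0$, the same conclusion follows from Theorem~\ref{th:critical} and $\kappa_d>0$. There are countably many agents, so item i) holds. On the torus with $\eps<0$, take $r=\lfloor c_0L\rfloor$ and $s=L^2$ in \eqref{eq:sub}. A union bound over the $L^d$ agents gives $\PP(\ai=\1)\to1$.

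If $m<1-\ell$, anchors have positive density in $\ZZ^d$, by Lemma~\ref{lem:span} and the ergodic theorem. On the torus, an anchor exists with probability tending to one, because a spanned $D$-cube contains a marked point. Hence $\PP(\ai=0)\to0$. The remaining claims follow from Remark~\ref{rem:symmetry}.
\end{proof}

When $m$ is slightly below $\ell$, everybody joins the action, but possibly after a long time.

\begin{corollary}
\label{cor:time}
Let $\mathcal V=\ZZ^d$ and $\EE Y>\ell$. As $\tau$ varies so that $\eps=m-\ell\uparrow0$,
\[
\EE\,t^*=|\eps|^{-\frac4d\max\{1-\kappa_d,\,0\}+o(1)} .
\]
\end{corollary}

\begin{proof}
Let $T=\lfloor|\eps|^{-4/d}\rfloor$, and recall that $\EE t^*=\sum_{t\ge0}\rho^+(t)$. By Theorem~\ref{th:critical} and $\rho^+(0)\ge1-\xi$, the terms with $t\le T$ add up to $T^{\max\{1-\kappa_d,0\}+o(1)}$. Fix $\eta>0$. By monotonicity, the terms with $T<t\le T^{1+\eta}$ contribute at most $T^{1+\eta-\kappa_d+o(1)}$. For $t>T^{1+\eta}$, apply \eqref{eq:sub} with $s=\lfloor t/2\rfloor$ and $r=\lfloor(t/2)^{1/D}\rfloor$. Since $\eps^2s^{d/2}\ge c\,t^{d\eta/(2+2\eta)}$, the sum of these terms is bounded uniformly in $\eps$. As $\eta$ is arbitrary, the claim follows.
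\end{proof}

\begin{remark}
Suppose that all thresholds were equal to their limit $m$ from the start, with the same initial actions. For every $m>\ell$, each translate of $Z$ containing no radical would stay inactive. The density of agents who never join would then be at least $(1-\xi)^{|Z|}$, however close $m$ is to $\ell$. In the actual model, almost all of these agents are recruited while their thresholds temporarily fluctuate below $\ell$. They then remain active, because the level for leaving the action is $1-\ell$.
\end{remark}

\section{Ring and planar lattices}
\label{sec:examples}

In this section we assume $\EE Y>\ell$, so that the critical reluctance $\tau_c=\ell/\EE Y$ belongs to $(0,1)$.

\subsection{Ring graph}

Let $d=D=1$ and $Y\in\{0,1\}$. Then
\[
\tau_c=\frac1{(1-\xi)(\beta+2)}\quad\text{(WAL)},\qquad \tau_c=\frac1{3(1-\xi)}\quad\text{(UAL)}.
\]
Formally setting $\xi=1/n$ gives the boundaries of full mobilization found in \cite{GG16} for one radical agent. On the infinite line, Theorem~\ref{th:critical} shows that the density of agents who never join is $(\tau-\tau_c)^{4\kappa_1+o(1)}$ as $\tau\downarrow\tau_c$. By fact b) and \eqref{eq:316},
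\[
\frac38\le4\kappa_1\le\frac3{4\sqrt2}.
\]
The numerical estimate $\kappa_1\simeq0.1207$ \cite{MSBC96,PS18} corresponds to $4\kappa_1\simeq0.48$.

\subsection{Planar lattices}

For $d=2$, the exponents are explicit. For example, on the square grid with $Y\in\{0,1\}$,
\[
\tau_c=\frac2{(1-\xi)(\beta+4)}\quad\text{(WAL)},\qquad \tau_c=\frac2{5(1-\xi)}\quad\text{(UAL)}.
\]
Write $x\approx y$ if $x/y$ lies between $|\log y|^{-C}$ and $|\log y|^C$. Inserting \eqref{eq:316} in Theorem~\ref{th:critical} and Corollary~\ref{cor:time} gives the following result.

\begin{corollary}
\label{cor:plane}
Consider system \eqref{eq:FG}--\eqref{eq:init} with $d=2$ and $\EE Y>\ell$.
\begin{itemize}
\item[i)] On $\ZZ^2$, as $\tau\downarrow\tau_c$, the density of agents who are never active is $\approx(\tau-\tau_c)^{3/8}$. So is the density of agents who are inactive infinitely often.
\item[ii)] On $\ZZ^2$, at $\tau=\tau_c$, the density of inactive agents at time $t$ is $\approx t^{-3/16}$ as $t\to\infty$.
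\item[iii)] On the torus with $n$ agents, at $\tau=\tau_c$, the expected number of agents who are never active is $\approx n^{13/16}$ as $n\to\infty$.
\item[iv)] On $\ZZ^2$, as $\tau\uparrow\tau_c$, the mean time after which an agent stays active is $(\tau_c-\tau)^{-13/8+o(1)}$.
\end{itemize}
\end{corollary}

It is instructive to compare with the complete graph with $\beta=1$. There, at the first step, every agent compares the fraction of radicals with the average threshold. If $m>\xi$, the action therefore dies out at once, with probability tending to one as $n\to\infty$. For $\xi<m<\ell$, the same population is fully mobilized on a large torus, by Theorem~\ref{th:phase}. This is an instance, for a positive fraction of radicals, of the observation in \cite{H14,LHTM12,GG16} that full connectivity can hinder collective action.

\section{Conclusions}
\label{sec:conclusions}

The phase diagram and the critical behavior of the dynamic threshold model have been determined on lattices with i.i.d.\ initial thresholds. The weights and the mean threshold fix the position of the two transitions, while the exponents depend only on the dimension. The reason is that an agent stays out of the action essentially when her threshold never falls below $\ell$, and this is a persistence event for the heat equation.

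Several questions are left open. The logarithmic factors in \eqref{eq:main} may be removable. The limit of $\PP(\ai=\1)$ on the torus at $m=\ell$ has not been found, and the activity pattern inside the coexistence phase has not been described. The proofs also rely on the lattice structure, both for the polynomial decay of the threshold fluctuations and for the finite self-sustaining set $Z$. It would be interesting to know how the transition changes on random graphs and small-world networks.

\begin{thebibliography}{99}

\bibitem{G78} M.~Granovetter, ``Threshold models of collective behavior,'' \emph{Amer. J. Sociology}, vol.~83, pp.~1420--1443, 1978.

\bibitem{M00} S.~Morris, ``Contagion,'' \emph{Rev. Economic Studies}, vol.~67, pp.~57--78, 2000.

\bibitem{RCF19} W.~S. Rossi, G.~Como, and F.~Fagnani, ``Threshold models of cascades in large-scale networks,'' \emph{IEEE Trans. Network Science and Engineering}, vol.~6, 2019; arXiv:1604.05490.

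\bibitem{vE87} A.~C.~D. van Enter, ``Proof of Straley's argument for bootstrap percolation,'' \emph{J. Stat. Phys.}, vol.~48, pp.~943--945, 1987.

\bibitem{AL88} M.~Aizenman and J.~L. Lebowitz, ``Metastability effects in bootstrap percolation,'' \emph{J. Phys. A}, vol.~21, pp.~3801--3813, 1988.

\bibitem{S92} R.~H. Schonmann, ``On the behavior of some cellular automata related to bootstrap percolation,'' \emph{Ann. Probab.}, vol.~20, pp.~174--193, 1992.

\bibitem{GrGr96} J.~Gravner and D.~Griffeath, ``First passage times for threshold growth dynamics on $\ZZ^2$,'' \emph{Ann. Probab.}, vol.~24, pp.~1752--1778, 1996.

\bibitem{IF26} B.~Y.~S. Ishikawa and J.~F. Fontanari, ``Exact scaling theory of social tipping phenomena in finite populations,'' arXiv:2608.20555, 2026.

\bibitem{H14} N.~Hassanpour, ``Media disruption and revolutionary unrest: Evidence from Mubarak's quasi-experiment,'' \emph{Political Communication}, vol.~31, pp.~1--24, 2014.

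\bibitem{LHTM12} J.~Liu, N.~Hassanpour, S.~Tatikonda, and A.~S. Morse, ``Dynamic threshold models of collective action in social networks,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2012.

\bibitem{DG74} M.~H. DeGroot, ``Reaching a consensus,'' \emph{J. Amer. Statist. Assoc.}, vol.~69, pp.~118--121, 1974.

\bibitem{GG16} A.~Garulli and A.~Giannitrapani, ``Asymptotic analysis of threshold models for social networks,'' arXiv:1605.06322, 2016.

\bibitem{ACFV24} L.~Arditti, G.~Como, F.~Fagnani, and M.~Vanelli, ``Robust coordination of linear threshold dynamics on directed weighted networks,'' \emph{IEEE Trans. Automatic Control}, vol.~69, pp.~6515--6529, 2024.

\bibitem{MSBC96} S.~N. Majumdar, C.~Sire, A.~J. Bray, and S.~J. Cornell, ``Nontrivial exponent for simple diffusion,'' \emph{Phys. Rev. Lett.}, vol.~77, p.~2867, 1996.

\bibitem{DHZ96} B.~Derrida, V.~Hakim, and R.~Zeitak, ``Persistent spins in the linear diffusion approximation of phase ordering and zeros of stationary Gaussian processes,'' \emph{Phys. Rev. Lett.}, vol.~77, p.~2871, 1996.

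\bibitem{DM15} A.~Dembo and S.~Mukherjee, ``No zero-crossings for random polynomials and the heat equation,'' \emph{Ann. Probab.}, vol.~43, pp.~85--118, 2015.

\bibitem{PS18} M.~Poplavskyi and G.~Schehr, ``Exact persistence exponent for the $2d$-diffusion equation and related Kac polynomials,'' \emph{Phys. Rev. Lett.}, vol.~121, 150601, 2018.

\bibitem{FTZ22} W.~FitzGerald, R.~Tribe, and O.~Zaboronski, ``Asymptotic expansions for a class of Fredholm Pfaffians and interacting particle systems,'' \emph{Ann. Probab.}, vol.~50, 2022; arXiv:2107.14504.

\bibitem{DPSZ02} A.~Dembo, B.~Poonen, Q.-M. Shao, and O.~Zeitouni, ``Random polynomials having few or no real zeros,'' \emph{J. Amer. Math. Soc.}, vol.~15, pp.~857--892, 2002.

\bibitem{GM24} P.~Ghosal and S.~Mukherjee, ``Universality of persistence of random polynomials,'' arXiv:2410.20714, 2024.

\bibitem{C06} S.~Chatterjee, ``A generalization of the Lindeberg principle,'' \emph{Ann. Probab.}, vol.~34, pp.~2061--2076, 2006.

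\bibitem{LL10} G.~F. Lawler and V.~Limic, \emph{Random Walk: A Modern Introduction}. Cambridge University Press, 2010.

\bibitem{V18} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
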